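# Rounding Without Centrality: A Dimension-Free Gap Bound for Maximally Complementary Solutions of $P_*(\kappa)$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to turn an approximate solution of a Linear Complementarity Problem (LCP) with a $P_*(\kappa)$ matrix into an exact, maximally complementary one. The procedure of Illés, Peng, Roos and Terlaky needs a point near the central path whose gap is small in terms of the dimension, a Hoffman constant and the size of the matrix. We show that any feasible point suffices if its gap is at most $\varepsilon^2$, for a given $\varepsilon$ with $0<2(1+4\kappa)\varepsilon<\sigma$. Here $\sigma$ is their measure of the positive variables in the solution set. Our procedure uses neither $\sigma$ nor $\kappa$. It solves $\mathcal O(n^3)$ linear optimization problems, so the recent strongly polynomial algorithm for such problems makes it strongly polynomial.

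The result extends to every solvable LCP for which a condition number $\lambda$, replacing $1+4\kappa$, is finite. In that generality the bound on the gap cannot be enlarged by any fixed positive power of $n$ unless $\mathrm{NP}=\mathrm{RP}$. For $P$-matrices, lowering the exponent of $1+4\kappa$ in the gap bound below one would solve all $P$-matrix LCPs in polynomial time.

**Key words:** *linear complementarity, sufficient matrices, maximal complementarity, rounding, condition numbers.*

**AMS Subject Classification:** 90C33, 90C60

## 1 Introduction

Given a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the Linear Complementarity Problem asks for a vector $x$ such that

$$(LCP)\qquad x\ge0,\qquad s(x):=Mx+q\ge 0,\qquad x^Ts(x)=0. \tag{1}$$

A vector satisfying the two inequalities is *feasible*, and $x^Ts(x)$ is its *gap*. A solution is *maximally complementary* if it is positive in every variable $x_i$ or $s_i$ that is positive in some solution.

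Kojima, Megiddo, Noma and Yoshise [11] developed Interior Point Methods (IPMs) for $P_*(\kappa)$ matrices, with iteration bounds linear in $\kappa$. De Klerk and E.-Nagy [4] showed that $\kappa$ may be exponential in $n$. E.-Nagy and Végh [5] replaced $\kappa$ by its best value under rescaling. Ma, Végh and Vladu [12] reduced the dependence to $\sqrt{1+\kappa}$.

These methods converge only in the limit, and a final rounding step is needed. For Linear Optimization (LO) such steps go back to Ye [17] and to Mehrotra and Ye [13]. Berkelaar et al. [1] gave pivot algorithms leading from an exact solution of a sufficient LCP to a maximally complementary one.

Our starting point is the main theorem of Illés, Peng, Roos and Terlaky [8, Theorem 5.1]. Let $M\in P_*(\kappa)$ be integral, and let $x$ be strictly feasible with all products $x_is_i(x)$ within a factor 2 of each other. They obtain a maximally complementary solution in $\mathcal O(n^3)$ operations if

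$$x^Ts(x)<\frac{\sigma_{LCP}^2}{8n^2(1+4\kappa)^2\,\nu_{LCP}^2\,\|M\|_\infty^2\,\pi(M)^2}. \tag{2}$$

The number $\sigma_{LCP}$ is recalled in Section 3.1, $\nu_{LCP}\ge1$ is a Hoffman constant, and $\pi(M)$ is the product of the column norms of $M$.

Part of (2) can be removed with known tools. By [8, Lemma 4.1], if such a centered point has gap below $\sigma_{LCP}^2/(2n(1+4\kappa)^2)$, then the smaller of $x_i$ and $s_i$ vanishes in every solution. What remains is an LO problem; problems of this form are also used in [12]. LO with rational data is now solvable in strongly polynomial time, by a 2026 result of OpenAI (see [18]). This argument still needs centrality, and the known bounds for centering a point grow with $\kappa$.

We remove the centrality assumption together with the remaining factor $n$. Any feasible point can be rounded if we are given $\varepsilon>0$ with

$$x^Ts(x)\le\varepsilon^2<\frac{\sigma_{LCP}^2}{4(1+4\kappa)^2}. \tag{3}$$

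No interior point has to exist, and the solution set may be unbounded. Theorem 5.1 proves this with two condition numbers that are at least as favorable as $\sigma_{LCP}$ and $1+4\kappa$. It also has a version for infeasible points.

| Result | Point | Bound on the gap, in units of $\sigma_{LCP}^2/(1+4\kappa)^2$ | Work |
|---|---|---|---|
| [8, Theorem 5.1] | centered | $1/(8n^2\nu_{LCP}^2\Vert M\Vert_\infty^2\pi(M)^2)$ | $\mathcal O(n^3)$ operations |
| [8, Lemma 4.1] and LO | centered | $1/(2n)$ | one LO problem |
| Theorem 5.1 | feasible | $1/4$ | $\mathcal O(n^3)$ LO problems |
| Theorem 5.2 | feasible | $1/(64(n+1)^2)$ | $\mathcal O(n^3\log(nR/\sigma_{LCP}))$ operations |

Table 1: Sufficient conditions for rounding. The last row needs $\kappa$, $\sigma_{LCP}$ and a bound $R\ge2\sigma_{LCP}$ on the variables in all solutions.

Where its hypotheses hold, the procedure of [8] remains the cheapest. Under (3) alone, rounding is at least as hard as LO, as explained in Section 5.1.

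Section 2 collects two lemmas, and Section 3 introduces the condition numbers. Section 4 contains the main step, which finds a vanishing variable in every complementary pair. Section 5 gives the rounding procedures and the hardness results, and Section 6 states what remains open.

We write $e$ for the all-one vector and $E$ for the identity matrix. A pair $(x,s)$ is treated as one vector $z\in\mathbb R^{2n}$. The *partner* of an index $j$ is $j'$, where $i'=n+i$ and $(n+i)'=i$ for $i\le n$. The support of a set of vectors is the union of their supports.

## 2 Preliminaries

For $\kappa\ge0$, the matrix $M$ belongs to $P_*(\kappa)$ if every $u\in\mathbb R^n$ satisfies

$$(1+4\kappa)\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i+\sum_{i:\,u_i(Mu)_i\le0}u_i(Mu)_i\ \ge\ 0. \tag{4}$$

The union of these classes is the class of sufficient matrices [16]. It contains the $P$-matrices, those with positive principal minors. A feasible LCP with a sufficient matrix has a solution [3].

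For $v,w\in\mathbb R^{2n}$ put

$$[v,w]:=\sum_{j=1}^{2n}v_jw_{j'},\qquad \gamma(v):=\tfrac12[v,v].$$

Then $\gamma(x,s)=x^Ts$ and

$$\gamma(v+w)=\gamma(v)+[v,w]+\gamma(w). \tag{5}$$

The feasible set and the solution set are

$$\Gamma:=\{(x,s(x)):\ x\ge0,\ s(x)\ge0\},\qquad \Gamma^*:=\{z\in\Gamma:\ \gamma(z)=0\}.$$

For an index set $Z$ let $\Gamma(Z):=\{z\in\Gamma: z_Z=0\}$. We also use the convex cone

$$\mathcal K:=\{v=(u,Mu+\vartheta q):\ v\ge0,\ \vartheta\ge0\}\supseteq\Gamma .$$

The first lemma is a form of an estimate used in [11] and in the proof of [8, Theorem 3.1].

**Lemma 2.1** *Let $M\in P_*(\kappa)$. If $a,b\ge0$ and $a-b=(u,Mu)$ for some $u$, then $[a,b]\le(1+4\kappa)(\gamma(a)+\gamma(b))$.*

**Proof:** We have $u_i(Mu)_i=\alpha_i-\beta_i$, where $\alpha_i=a_ia_{i'}+b_ib_{i'}\ge0$ and $\beta_i=a_ib_{i'}+a_{i'}b_i\ge0$. Whichever sum in (4) contains $i$, its contribution is at most $(1+4\kappa)\alpha_i-\beta_i$. Summing over $i$ gives the claim. □

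The second lemma is the device of Freund, Roundy and Todd [7].

**Lemma 2.2** *One LO problem either shows that $\Gamma(Z)$ is empty or yields a point of $\Gamma(Z)$ with maximal support.*

**Proof:** Maximize $e^T\xi$ subject to

$$v=(u,Mu+\vartheta q),\qquad \vartheta\ge1,\qquad v_Z=0,\qquad 0\le\xi\le e,\qquad \xi\le v.$$

Every feasible choice gives $v/\vartheta\in\Gamma(Z)$ and $e^T\xi\le|\operatorname{supp}v|$. If $\Gamma(Z)\ne\emptyset$, then by convexity it has a point with support $\operatorname{supp}\Gamma(Z)$. A large multiple of this point attains the value $|\operatorname{supp}\Gamma(Z)|$. Hence every optimal $v/\vartheta$ has maximal support. □

## 3 Two condition numbers and the solution set

From here on we assume $\Gamma^*\neq\emptyset$. The matrix $M$ is arbitrary unless stated otherwise.

### 3.1 The first condition number

For a nonempty set $\Phi\subseteq\Gamma^*$ let

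$$\sigma(\Phi):=\min_{j\in\operatorname{supp}\Phi}\ \sup_{z\in\Phi}z_j\ \in(0,\infty],$$

where an empty minimum is $\infty$. The condition number of [8] is $\sigma_{LCP}=\sigma(\Gamma^*)$. We can work with

$$\bar\sigma_{LCP}:=\sup_{\emptyset\ne\Phi\subseteq\Gamma^*}\sigma(\Phi)\ \ge\ \sigma_{LCP}.$$

In particular, $\bar\sigma_{LCP}$ is at least the smallest positive coordinate of any single solution.

### 3.2 The second condition number

**Definition 3.1** *Let $\lambda_{LCP}$ be the least $\lambda\ge1$ such that $[z,z^*]\le\lambda\gamma(z)$ for all $z\in\Gamma$ and $z^*\in\Gamma^*$. If there is no such number, put $\lambda_{LCP}=\infty$.*

Lemma 2.1 shows that $\lambda_{LCP}\le1+4\kappa$ if $M\in P_*(\kappa)$. The number may be finite for other matrices too. For instance, it equals 1 whenever $M$ has nonnegative entries and $q>0$.

Now fix $x\in\mathbb R^n$ and $\varepsilon\ge0$. Write $(x,s(x))=z-r$, where $z\geq0$ and $r\geq0$ are the positive and negative parts. Thus $r=0$ if $x$ is feasible. Define

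$$\Psi(v):=\varepsilon^2+[z,v]+\gamma(v).$$

The only information about a solution $z^*$ that our procedures use is the inequality

$$[z+v,z^*]\le\lambda\Psi(v)\qquad\text{for all }v\in\mathcal K. \tag{6}$$

**Lemma 3.1** *A solution $z^*$ satisfies (6) in each of the following cases.*

*(a) $x$ is feasible, $x^Ts(x)\le\varepsilon^2$ and $\lambda_{LCP}\le\lambda<\infty$.*

*(b) $M\in P_*(\kappa)$, $\lambda=1+4\kappa$ and $\sum_i\max\{x_is_i(x),0\}+[r,z^*]\le\varepsilon^2$.*

**Proof:** Let $v=(u,Mu+\vartheta q)\in\mathcal K$ with $\vartheta\ge0$.

In case (a) we have $(z+v)/(1+\vartheta)\in\Gamma$. Definition 3.1 and (5) give

$$[z+v,z^*]\le\frac{\lambda\gamma(z+v)}{1+\vartheta}\le\lambda\Psi(v).$$

In case (b), Lemma 2.1 applies to $a=z+v$ and $b=r+(1+\vartheta)z^*$, because the multiples of $q$ cancel in $a-b$. It yields

$$(1+\vartheta)[z+v,z^*]\le\lambda\big(\gamma(z+v)+\gamma(r)+(1+\vartheta)[r,z^*]\big).$$

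Divide by $1+\vartheta\ge1$, and use (5) and $\gamma(z)+\gamma(r)=\sum_i\max\{x_is_i(x),0\}$. □

### 3.3 The solution set as a face

For $w\ge0$ let $\Gamma_w:=\{v\in\Gamma:[w,v]=0\}$. This is the set $\Gamma(Z)$ with $Z=\{j':w_j>0\}$, so Lemma 2.2 applies to it. The case $\varepsilon=0$ of (6) has the following consequence.

**Lemma 3.2** *Let $\lambda_{LCP}<\infty$ and $z^1\in\Gamma^*$. If $z^2$ is a point of $\Gamma_{z^1}$ with maximal support, then $\Gamma^*=\Gamma_{z^2}$.*

**Proof:** Let $z^*\in\Gamma^*$. Apply Lemma 3.1(a) with $z=z^1$, $\varepsilon=0$ and $v=tz^2$, where $t>0$. As $[z^1,z^2]=0$, we get $t[z^2,z^*]\le\lambda_{LCP}t^2\gamma(z^2)$. Dividing by $t$ and letting $t\to0$ shows that $z^*\in\Gamma_{z^2}$.

Conversely, let $w\in\Gamma_{z^2}$. Since $z^1\in\Gamma_{z^1}$, we have $\operatorname{supp}z^1\subseteq\operatorname{supp}z^2$, and so $w\in\Gamma_{z^1}$. Therefore $\operatorname{supp}w\subseteq\operatorname{supp}z^2$. Now $[z^2,w]=0$ implies $[w,w]=0$, so $w\in\Gamma^*$. □

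## 4 Identification of zero variables without centrality

Away from the central path, comparing $x_i$ with $s_i$ is misleading however small the gap is. Take $s_1=x_2$ and $s_2=1-x_1$, so that $\kappa=0$. The solutions are given by $x_2=0$ and $0\le x_1\le1$. The point $x=(0,\delta)$ has gap $\delta$ and $x_1<s_1$. Yet $x_1>0=s_1$ in every maximally complementary solution.

We therefore test a variable by trying to increase it while keeping $\Psi$ small. If this succeeds, (6) bounds its partner. Throughout this section $\varepsilon>0$.

### 4.1 Testing one variable

Let $Z$ be a set of indices already fixed to zero, and let $U:=\{j: j\notin Z,\ j'\notin Z\}$. For $j\in U$ put

$$W_j:=\{w\in\mathcal K:\ w_Z=0,\ w_U\le e,\ w_j=1\}.$$

Each pair either meets $Z$ or lies in $U$. Hence

$$\gamma(w)\le n\qquad\text{for all }w\in W_j. \tag{7}$$

**Test of $j$.** If $W_j=\emptyset$, then $j$ fails. Otherwise start with $v^0=0$. For $k=0,\dots,5n-1$, find a minimizer $w^k$ of $[z+v^k,w]$ over $w\in W_j$ and put

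$$v^{k+1}:=v^k+\frac{\varepsilon}{5n}\,w^k .$$

The index $j$ *passes* if $\Psi(v^{5n})\le2\varepsilon^2$.

The test solves at most $5n$ LO problems. Their objectives are nonnegative, so the minima exist. As in the method of Frank and Wolfe [6], each step minimizes the linearization of a quadratic function. Our function $\Psi$ need not be convex, and (6) takes the place of convexity.

**Lemma 4.1** *Let $z^*\in\Gamma^*$ satisfy (6), and let $j\in U$.*

*(i) If $j$ passes, then $z^*_{j'}\le2\lambda\varepsilon$.*

*(ii) If $z^*_Z=0$ and $z^*_j=\max_{i\in U}z^*_i>2\lambda\varepsilon$, then $j$ passes.*

**Proof:** All the vectors $v^k$ belong to $\mathcal K$, and $v^{5n}_j=\varepsilon$. If $j$ passes, then (6) gives

$$\varepsilon z^*_{j'}\le[z+v^{5n},z^*]\le2\lambda\varepsilon^2 .$$

This proves (i).

Under the assumptions of (ii), the vector $z^*/z^*_j$ belongs to $W_j$. By the choice of $w^k$ and by (6),

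$$[z+v^k,w^k]\le\frac{[z+v^k,z^*]}{z_j^*}\le\frac{\lambda\Psi(v^k)}{z_j^*}\le\frac{\Psi(v^k)}{2\varepsilon}.$$

Using (5) and (7) we obtain

$$\begin{aligned}\Psi(v^{k+1})&=\Psi(v^k)+\frac{\varepsilon}{5n}[z+v^k,w^k]+\frac{\varepsilon^2}{25n^2}\gamma(w^k)\\&\le\Big(1+\frac1{10n}\Big)\Psi(v^k)+\frac{\varepsilon^2}{25n}.\end{aligned}$$

Since $\Psi(v^0)=\varepsilon^2$, it follows that

$$\Psi(v^{5n})\le\Big(1+\frac1{10n}\Big)^{5n}\Big(\varepsilon^2+5n\,\frac{\varepsilon^2}{25n}\Big)\le\frac65\exp\Big(\frac12\Big)\varepsilon^2<2\varepsilon^2 .$$

Thus $j$ passes. □

### 4.2 Finding a complementary face

**Identification procedure.** Start with $Z=\emptyset$. While $U\ne\emptyset$, test the indices of $U$. If some index passes, choose one such $j$ and add $j'$ to $Z$. If none passes, add all of $U$ to $Z$. Then update $U$.

**Theorem 4.1** *The procedure solves at most $5n^2(n+1)$ LO problems, and its final set $Z$ satisfies $\Gamma(Z)\subseteq\Gamma^*$. If all members of a nonempty set $\Phi\subseteq\Gamma^*$ satisfy (6) and $\sigma(\Phi)>2\lambda\varepsilon$, then $\Phi\subseteq\Gamma(Z)$.*

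**Proof:** Every round removes at least one pair from $U$. The number of tests is therefore at most $2n+(2n-2)+\dots+2=n(n+1)$. The final $Z$ meets every pair, so $\Gamma(Z)\subseteq\Gamma^*$.

We show by induction that $Z\cap\operatorname{supp}\Phi=\emptyset$. Since $\sigma(\Phi)>2\lambda\varepsilon$, a coordinate that is at most $2\lambda\varepsilon$ on all of $\Phi$ vanishes on $\Phi$. If $j$ passes, Lemma 4.1(i) therefore gives $j'\notin\operatorname{supp}\Phi$.

Suppose that no index passes. Every $z^*\in\Phi$ has $z^*_Z=0$ by induction. Lemma 4.1(ii) then gives $\max_{i\in U}z^*_i\le2\lambda\varepsilon$. Hence $U\cap\operatorname{supp}\Phi=\emptyset$. □

## 5 Rounding to a maximally complementary solution

### 5.1 Rounding procedure

The input consists of $M$, $q$, a vector $x$ and a number $\varepsilon>0$.

1. Compute $Z$ by the identification procedure.
2. If $\Gamma(Z)=\emptyset$, report failure. Otherwise find $z^1\in\Gamma(Z)$.
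3. Find a point $z^2$ of $\Gamma_{z^1}$ with maximal support.
4. Return a point of $\Gamma_{z^2}$ with maximal support.

We can now state the main result.

**Theorem 5.1** *Let $\Gamma^*\neq\emptyset$ and $\lambda_{LCP}<\infty$. The rounding procedure solves at most $5n^2(n+1)+3$ LO problems, each with $\mathcal O(n)$ variables and constraints. It either reports failure or returns a maximally complementary solution. It does not fail in either of the following cases.*

*(a) $x$ is feasible and*

$$x^Ts(x)\le\varepsilon^2<\frac{\bar\sigma_{LCP}^2}{4\lambda_{LCP}^2}.$$

*(b) $M\in P_*(\kappa)$, $x$ is arbitrary, and for some $z^*\in\Gamma^*$*

$$\sum_i\max\{x_is_i(x),0\}+[r,z^*]\le\varepsilon^2<\frac{\sigma(\{z^*\})^2}{4(1+4\kappa)^2},$$

*where $r$ is the negative part of $(x,s(x))$.*

**Proof:** The count follows from Theorem 4.1 and Lemma 2.2. If there is no failure, then $z^1\in\Gamma^*$ by Theorem 4.1, and $\Gamma_{z^2}=\Gamma^*$ by Lemma 3.2. So the output is maximally complementary.

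In case (a) take $\lambda=\lambda_{LCP}$ and choose $\Phi$ with $\sigma(\Phi)>2\lambda\varepsilon$. In case (b) take $\lambda=1+4\kappa$ and $\Phi=\{z^*\}$. By Lemma 3.1 the members of $\Phi$ satisfy (6). Theorem 4.1 now gives $\Gamma(Z)\supseteq\Phi\ne\emptyset$. □

**Corollary 5.1** *For rational input the rounding procedure can be carried out in strongly polynomial time. If $M\in P_*(\kappa)$ and $x$ is feasible and satisfies (3), it returns a maximally complementary solution.*

**Proof:** The constraints of all the LO problems are formed from $M$, $q$, zeros and ones. In the tests we use the variables $(u,\vartheta)\ge0$ and take optimal vertices. These can be obtained from arbitrary optimal solutions by Gaussian elimination. Each $w^k$ then has size polynomial in the size of $(M,q)$. Each $v^k$ is $\varepsilon/(5n)$ times a sum of at most $5n$ such vectors, so the objectives have polynomial size too. The first claim follows from the strongly polynomial solvability of LO with rational data [18].

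The second claim follows from Theorem 5.1(a), because $\Gamma^*\ne\emptyset$, $\bar\sigma_{LCP}\ge\sigma_{LCP}$ and $\lambda_{LCP}\le1+4\kappa$. □

This is our only use of [18]. With Khachiyan's algorithm [10] instead, the procedure is polynomial in the input length, again with no dependence on $\kappa$.

Any procedure that works under (3) must be able to solve LO problems. Indeed, let $M$ be the skew-symmetric matrix of the homogeneous self-dual form of an LO problem, and let $q=0$. Then $\sigma_{LCP}=\infty$, so $x=0$ satisfies (3). A maximally complementary solution either solves the LO problem or certifies that it has no optimal solution.

Since the procedure never returns a wrong answer, it can be tried on the iterates of any method without knowing the condition numbers. As an example, consider the Dikin affine-scaling algorithm in the setting of [8, Theorem 5.2], with initial gap $n\mu^0$. By [8, (24)] it reaches the gap $\sigma_{LCP}^2/(5(1+4\kappa)^2)$, if it starts above it, within

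$$3(1+4\kappa)\,n\log\frac{5n(1+4\kappa)^2\mu^0}{\sigma_{LCP}^2}$$

iterations. This bound no longer contains $\nu_{LCP}$, $\|M\|_\infty$ or $\pi(M)$.

### 5.2 Rounding by rank-one updates

If the gap is smaller by a factor of order $n^2$ and bounds on the solutions are known, no LO solver is needed. We combine (6) with two known ideas. Discarding a variable once its scaling factor becomes large is taken from Chubanov [2] and from Peña and Soheili [14]. The logarithmic potential and the rank-one updating go back to Karmarkar [9].

**Theorem 5.2** *Let finite numbers $\lambda\ge\lambda_{LCP}$, $0<\sigma\le\sigma_{LCP}$ and $R\ge2\sigma$ be given, with $\emptyset\ne\Gamma^*\subseteq[0,R]^{2n}$. From any feasible $x$ with*

$$x^Ts(x)\le\frac{\sigma^2}{64(n+1)^2\lambda^2}$$

*a maximally complementary solution can be computed in $\mathcal O(n^3\log(nR/\sigma))$ arithmetic operations.*

**Proof:** Put $z=(x,s(x))$, $m=2n+2$, $\varepsilon=\sigma/(4m\lambda)$ and $\beta=\lambda\varepsilon^2$. By Lemma 3.1(a) every solution $z^*$ satisfies (6), and in particular $[z,z^*]\le\beta$. Let $L\subseteq\mathbb R^m$ be the subspace of the vectors

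$$y=\Big(\frac vR,\ \vartheta,\ \vartheta-\frac{[z,v]}{2\beta}\Big),\qquad v=(u,Mu+\vartheta q),\quad u\in\mathbb R^n,\ \vartheta\in\mathbb R. \tag{8}$$

Each solution $z^*$ gives, with $\vartheta=1$, a vector $y^*\in L$ with $0\le y^*\le e$. Call an index *essential* if it belongs to $\operatorname{supp}\Gamma^*$ or is one of the last two. For each essential $j$, some solution has $y^*_j\ge\sigma/R$.

*The algorithm.* For an index set $F$ let

$$L_F:=\{y\in L:\ \operatorname{supp}y\subseteq F\},\qquad P_F:=\{p\in\mathbb R^F:\ p^Ty_F=e^Ty\ \text{ for all }y\in L_F\}.$$

We maintain $F$, numbers $a_j=2^{k_j}$ with integral $k_j$, and a point $p\in P_F$ in the box $a_j/2\le p_j\le2a_j$ $(j\in F)$. Initially $F=\{1,\dots,m\}$ and $a=p=e$. When an index leaves $F$, its coordinate of $p$ is dropped. This preserves $p\in P_F$.

In each step we compute the minimizer $\hat p$ of $\sum_{j\in F}(17/8-p_j/a_j)^2$ over $P_F$. By the optimality condition, the vector $y$ with

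$$y_j=\frac{17/8-\hat p_j/a_j}{a_j}\quad(j\in F),\qquad y_j=0\quad(j\notin F)$$

belongs to $L_F$. There are two cases.

(A) If $\hat p$ is outside the box, move $p$ towards $\hat p$ as far as the box allows. Choose $j$ with $p_j\in\{a_j/2,2a_j\}$ and set $a_j:=p_j$. If now $a_j>mR/\sigma$, remove $j$ from $F$.

(B) If $\hat p$ is in the box, write $y$ as in (8) and put $w=v/\vartheta$. If $F$ contains no pair $\{j,j'\}$, return $w$. Otherwise choose $j$ with $w_j$ largest subject to $j,j'\in F$, and remove $j'$ from $F$.

*Correctness.* We show by induction that $F$ contains all essential indices. While this holds, every $y^*$ lies in $L_F$. Every positive $p\in P_F$ then satisfies

$$p_jy^*_j\le p^Ty^*_F=e^Ty^*\le m\qquad(j\in F). \tag{9}$$

An index removed in (A) thus has $y^*_j<\sigma/R$ for all solutions, and it is not essential.

In (B) the ratios $t_i=\hat p_i/a_i$ lie in $[1/2,2]$. Hence $\hat p_iy_i=t_i(17/8-t_i)\in[1/4,5/4]$ for $i\in F$. So $y_F>0$, which gives $\vartheta>0$, $w\in\Gamma$ and $[z,w]\le2\beta$. If $w$ is returned, it is a solution that is positive on $\operatorname{supp}\Gamma^*$, as required.

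Otherwise, note that $\vartheta\le e^Ty=\hat p^Ty_F\le5m/4$. Also $y_i^*\le4my_i$, by (9) applied to $\hat p$. Therefore $w\ge z^*/(5m^2)$ for every solution $z^*$.

Suppose that the removed index $j'$ is essential, and take a solution with $z^*_{j'}\ge\sigma$. Then $w_j\ge w_{j'}\ge\sigma/(5m^2)$. The choice of $j$ gives $\gamma(w)\le nw_j^2$. Applying (6) to $tw$ with $t=\varepsilon/(\sqrt n\,w_j)$ yields $tw_j\sigma\le\lambda(2\varepsilon^2+2t\beta)$. Since $m\ge4\sqrt n$, it follows that

$$\sigma\le2\sqrt n\,\lambda\varepsilon+\frac{10m^2\lambda^2\varepsilon^2}{\sigma}\le\frac\sigma8+\frac{5\sigma}8,$$

a contradiction.

*Number of steps.* Consider the sum over all $j$ of

$$21k_j-16\,(17/8-p_j/a_j)^2,$$

where a term is frozen when its index leaves $F$. Moving $p$ towards $\hat p$ does not decrease this sum. At the ratios $p_j/a_j=1/2,\,1,\,2$ the subtracted quantity equals $169/4,\,81/4,\,1/4$, respectively. Doubling $a_j$ therefore changes the sum by $21-20=1$, and halving $a_j$ changes it by $-21+22=1$.

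The sum starts at $-81m/4$ and never exceeds $21m\log_2(2mR/\sigma)$. So (A) occurs $\mathcal O(n\log(nR/\sigma))$ times, and (B) occurs at most $n+1$ times.

*Cost of a step.* Let the columns of $Y$ be a basis of $L_F$, and put $Q=Y(Y^T\operatorname{diag}(a)^2Y)^{-1}Y^T$. Then $y=Q(\frac{17}8a-e)$ and $\hat p_j=\frac{17}8a_j-a_j^2y_j$. The initial $Q$ costs $\mathcal O(n^3)$ operations. Adding $\delta$ to $a_j^2$ replaces $Q$ by

$$Q-\frac{\delta}{1+\delta Q_{jj}}\,Q_{\cdot j}Q_{j\cdot}\,.$$

Removing $j$ corresponds to the limit $\delta\to\infty$, with no change if $Q_{jj}=0$. Each step thus costs $\mathcal O(n^2)$ operations. □

### 5.3 Complexity of rounding from larger gaps

Call a bound $\Theta$ *attainable* on a class of solvable LCPs if some polynomial-time algorithm finds a solution whenever it is given a rational problem of the class and a rational feasible point with gap at most $\Theta$.

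The bound $\sigma_{LCP}^2/(5\lambda_{LCP}^2)$ is attainable on the problems with $\lambda_{LCP}<\infty$. Indeed, for a gap $g>0$ we choose a rational $\varepsilon$ with $g\le\varepsilon^2\le6g/5$ and apply Theorem 5.1. The next theorem shows that little more is possible.

**Theorem 5.3** *Fix $0<\eta<1$. If one of the bounds*

$$n^\eta\,\frac{\sigma_{LCP}^2}{\lambda_{LCP}^2},\qquad\qquad 2^{-n}\,\frac{\sigma_{LCP}^2}{\lambda_{LCP}^{2-\eta}}$$

*is attainable on the solvable problems with $\lambda_{LCP}<\infty$, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** Valiant and Vazirani [15] showed that $\mathrm{NP}=\mathrm{RP}$ if the satisfying assignment of every uniquely satisfiable CNF formula can be found in polynomial time. Take such a formula, with $m$ variables, $\ell$ clauses and satisfying assignment $y^*\in\{0,1\}^m$. We may assume that no variable occurs twice in a clause.

Let $\Lambda\ge4m$ be an integer and put $g=2m/\Lambda^2$. The LCP has the variables $x_0$, $y_1,\dots,y_m$ and $h_0,\dots,h_\ell$. Write $\omega=1-x_0/g$. Let $c_k$ be the sum over the literals of clause $k$, where a positive literal contributes $y_i$ and a negative one contributes $\omega-y_i$. The complementary pairs are

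$$(x_0,\ 1+\Lambda\omega),\qquad(y_i,\ \omega-y_i),\qquad\Big(h_0,\ -\sum_{k=0}^\ell h_k\Big),\qquad(h_k,\ c_k-\omega)\quad(k\ge1).$$

Feasible points have $h=0$, $0\le y_i\le\omega\le1$ and $c_k\ge\omega$. The only solution $z^*$ has $x_0=0$ and $y=y^*$. It is integral, so $\sigma_{LCP}\ge1$. The point $x_0=g$, $y=0$, $h=0$ is feasible and has gap $g$.

To bound $\lambda_{LCP}$, let $z\in\Gamma$ and $d=\|y-\omega y^*\|_1\le m\omega$. Then

$$[z,z^*]=(1+\Lambda)x_0+d,\qquad\gamma(z)=x_0(1+\Lambda\omega)+\sum_iy_i(\omega-y_i).$$

Clearly $x_0\le\gamma(z)$. We claim that $d\le\Lambda\gamma(z)$.

If $\omega\le1/2$, then $x_0\ge g/2$, and so $\gamma(z)\ge g\Lambda\omega/2=m\omega/\Lambda\ge d/\Lambda$.

If $\omega>1/2$, put $\rho=\sum_i\min\{y_i,\omega-y_i\}$. Then $\rho\le2\gamma(z)/\omega\le4\gamma(z)$. If $\rho\ge\omega$, we have $d\le m\rho$. If $\rho<\omega$, round $y/\omega$ to a nearest binary vector. A clause violated by this vector would have $c_k\le\rho<\omega$, which is impossible. So the vector is $y^*$, and $d=\rho$. In both cases $d\le4m\gamma(z)\le\Lambda\gamma(z)$, which proves the claim.

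Thus $\lambda_{LCP}\le2\Lambda+1\le3\Lambda$, and

$$g\lambda_{LCP}^2\le18m,\qquad g\lambda_{LCP}^{2-\eta}\le18m\,(3\Lambda)^{-\eta}.$$

For the first bound, take $\Lambda=4m$ and repeat a clause until $n^\eta\ge18m$. For the second, take $\Lambda$ with $(3\Lambda)^\eta\ge18m\,2^n$. In both cases the problem has polynomial size and $g$ obeys the bound. The assumed algorithm therefore finds $y^*$ in polynomial time. □

The matrices in this proof are not sufficient. Within the sufficient class we prove a weaker limitation. No polynomial algorithm is known for $P$-matrix LCPs; see [12].

**Theorem 5.4** *Fix $0<\eta<1$, and let $\kappa\ge0$ be least with $M\in P_*(\kappa)$. If $2^{-n}\sigma_{LCP}^2/(1+4\kappa)^{1-\eta}$ is attainable on $P$-matrix problems, even just for points on the central path, then every rational $P$-matrix LCP can be solved in polynomial time.*

**Proof:** After clearing denominators, consider an LCP with an integral $m\times m$ $P$-matrix $A$ and an integral vector $b$. Let $\Delta\ge1$ be the largest absolute value of a minor of $A$. Using Hadamard's inequality, choose an integer $H$ of polynomial size with

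$$H\ge m\Delta,\qquad H\ge2+\|A\|_\infty+\|b\|_\infty .$$

For $0<\delta\le1$ put $n=m+1$, $c=\delta e-\delta Ae-b$ and

$$M=\begin{pmatrix}A&c/\delta\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}b\\0\end{pmatrix}.$$

Then $M$ is a $P$-matrix and $\|c\|_\infty\le H-1$. The point $x=\delta e$ has $s(x)=\delta e$, so it lies on the central path and has gap $n\delta^2$. The solution of the new problem is that of $(A,b)$ with a zero appended. By Cramer's rule, $\sigma_{LCP}\ge1/H$.

Let $D$ be a diagonal matrix with entries in $[0,1]$. By multilinearity, the determinant of $D+(E-D)A$ is a convex combination of principal minors of $A$, so it is at least 1. Similarly its cofactors are at most $\Delta$ in absolute value. Hence

$$\|(D+(E-D)A)^{-1}\|_\infty\le H. \tag{10}$$

To bound $\kappa$, take $(u,\tau)\in\mathbb R^m\times\mathbb R$ and put $v=Au+\tau c/\delta$. Let $\rho\ge0$ be such that $\rho^2$ is the largest of the products $u_iv_i$ and $\tau^2$. If $u_iv_i\le0$, some convex combination of $u_i$ and $v_i$ is zero. Otherwise one of the two has absolute value at most $\rho$. So there is a $D$ with $\|Du+(E-D)v\|_\infty\le\rho$.

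It follows that $\|(D+(E-D)A)u\|_\infty\le H\rho/\delta$. By (10),

$$\|u\|_\infty\le H^2\rho/\delta,\qquad\|v\|_\infty\le H^3\rho/\delta .$$

The negative products therefore add up to at least $-H^6\rho^2/\delta^2$, and the positive ones to at least $\rho^2$. Thus $1+4\kappa\le H^6/\delta^2$, and

$$\frac{n\delta^2(1+4\kappa)^{1-\eta}}{\sigma_{LCP}^2}\le nH^8\delta^{2\eta}.$$

The right side is at most $2^{-n}$ for a rational $\delta$ of polynomial size. The assumed algorithm then solves $(A,b)$ in polynomial time. □

## 6 Concluding remarks

For $P_*(\kappa)$ LCPs, rounding to a maximally complementary solution needs neither centrality nor a Hoffman constant. Feasibility and the dimension-free condition (3) are enough. The price is the solution of LO problems, or the extra information and the smaller gap of Theorem 5.2.

In terms of $\lambda_{LCP}$, our bound is optimal up to a factor $n^\eta$ for every $\eta>0$, unless $\mathrm{NP}=\mathrm{RP}$. We have not proved the same for sufficient matrices in terms of $\kappa$. The exponent 2 of $1+4\kappa$ is attainable, and an exponent below 1 would give a polynomial algorithm for $P$-matrix LCPs. The exponents in between remain open.
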